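\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\sit}{s_{\mathrm{it}}}
\newcommand{\sni}{s_{\mathrm{ni}}}
\newcommand{\gharm}{\gamma_{\mathrm{harm}}}
\newcommand{\ghelp}{\gamma_{\mathrm{help}}}
\newcommand{\kharm}{k_{\mathrm{harm}}}
\newcommand{\khelp}{k_{\mathrm{help}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The Effect of Iterativity on Adversarial Opinion Forming\\ in Graphs of Large Minimum Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adversary places $\mu n$ experts in a network on $n$ vertices and convinces a $(1/2-\delta)$-fraction of them of a falsehood. The opinions then spread by a majority rule, either once or iteratively. Alon et al.\ conjectured that iterating never harms the adversary. Panagiotou and Reisser refuted this for $\delta>1/6$ with a graph that has linearly many leaves. For all $0<\mu,\delta<1/2$ we determine how large the minimum degree of a counterexample can be: the conjecture holds for minimum degree $\gamma n$ if $\gamma$ is above
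$1-\max\{\mu(1+2\delta),\,2\delta(1-\mu+2\delta\mu)/(1+2\delta)\}$,
and it fails if $\gamma$ is below this value. For minimum degree $d$ with $d\to\infty$ and $d=o(n)$ we also determine the largest possible effect of iterating, measured by the number of additional corrupted experts that make up for it. The largest harm is $(1+o(1))(1-\mu-2\delta\mu)\,n\ln 2/d$, and the largest benefit is $(1+o(1))(1-\mu)\,n\ln d/d$.
\end{abstract}

\section{Introduction}

Few people test a new product themselves. Most rely on acquaintances who did, and those who know no such person may rely on hearsay. An observer who polls the population can therefore be misled by somebody who controls where the first-hand opinions are placed, even if most of these opinions are correct. Does hearsay make such a manipulation easier or harder? It is known that both can happen. In this paper we ask how much of either effect survives when every participant has many acquaintances.

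\paragraph{A Model for Opinion Forming}
We use the model of Alon, Feldman, Lev and Tennenholtz~\cite{Alon2015}. Fix $0<\mu,\delta<1/2$ and abbreviate
\[
a=(1/2+\delta)\mu,\qquad b=(1/2-\delta)\mu .
\]
Given a graph $G=(V,E)$ on $n$ vertices, the \emph{strong adversary} selects disjoint sets $\E_1,\E_0\subseteq V$ of sizes $an$ and $bn$, which we treat as integers. The vertices of $\E=\E_1\cup\E_0$ are the \emph{experts}. Those in $\E_1$ carry the label 1, the truth, and those in $\E_0$ carry the label 0. In the \emph{non-iterative} model each non-expert adopts the label that is more frequent among its expert neighbours. If there is a tie, or no expert neighbour, it tosses a fair coin. All coins are independent and are tossed after the experts have been selected.

The adversary \emph{succeeds} if at least $n/2$ vertices end up with the label 0. A graph, or more precisely a sequence of graphs with $n\to\infty$, is \emph{robust} if the largest success probability over all choices of the experts tends to 0. We write whp for `with probability tending to 1'.

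\paragraph{Iterative Dissemination}
In the \emph{iterative} model, also from~\cite{Alon2015}, a vertex waits until it has a labelled neighbour. In each round, every unlabelled vertex with such a neighbour adopts the majority label among its labelled neighbours, with a fair coin in case of a tie. Labels never change. Vertices in components without experts may toss coins at the end; our arguments use only the first two rounds. Alon et al.\ observed that iterating can help the strong adversary, for instance on a path, and they expected that the opposite cannot occur.

\begin{conjecture}[\cite{Alon2015}]\label{conj}
A graph that is robust against the iterative strong adversary is also robust against the non-iterative one.
\end{conjecture}

Panagiotou and Reisser~\cite{PR} disproved this for all $0<\mu<1/2$ and $1/6<\delta<1/2$. Their graph has a dense core, in which the adversary can force a draw, and linearly many leaves. Without iteration the leaves toss coins. With iteration they learn the truth in the second round. The example relies on the fact that an expert next to a leaf influences only this one leaf, so that it does not pay to move experts there.

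\paragraph{Related Results}
The work closest to ours is~\cite{PR}, and we know of no earlier result that compares the two models under a minimum degree condition. Robustness of expanders and random graphs against the strong adversary was established in~\cite{Alon2015}. Zehmakan~\cite{Zehmakan2021} studied the iterative model, where he proved that regular expanders are robust and bounded the number of rounds. According to the account in~\cite{PR}, Daknama~\cite{Daknama2018} showed that a random graph stays robust if one deletes at each vertex up to a $(1-\rho)$-fraction of the edges, where
\begin{equation}\label{eq:rho}
\rho=1-\frac{2\delta(1-\mu+2\delta\mu)}{1+2\delta}=1-\Big(\frac12-b\Big)\frac{a-b}{a}.
\end{equation}
This constant appears in our results too, and Lemma~\ref{lem:rho} is the easy analogue of his statement for the complete graph. We also use the classical random construction of dominating sets~\cite[Thm.~1.2.2]{AlonSpencer}, whose asymptotic optimality was shown by Alon~\cite{Alon1990}.

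\paragraph{Results}
Our first result locates the minimum degree at which Conjecture~\ref{conj} becomes true, and also the one at which its converse becomes true. Let
\[
\gharm=\min\{1-2a,\ \rho\},\qquad \ghelp=\min\{1-\mu,\ \rho\}.
\]

\begin{theorem}\label{thm:threshold}
Let $0<\mu,\delta<1/2$ and $0<\gamma<1$ be fixed.
\begin{enumerate}
\item[(a)] If $\gamma>\gharm$, then Conjecture~\ref{conj} holds for graphs of minimum degree at least $\gamma n$. If $\gamma<\gharm$, then there are such graphs that are robust against the iterative strong adversary, while the non-iterative one succeeds whp.
\item[(b)] If $\gamma>\ghelp$, then the converse of Conjecture~\ref{conj} holds for graphs of minimum degree at least $\gamma n$. If $\gamma<\ghelp$, then there are such graphs that are robust against the non-iterative strong adversary, while the iterative one succeeds whp.
\end{enumerate}
\end{theorem}

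For $\mu=\delta=1/5$, the sample values in~\cite{PR}, we get $\gharm=0.72$ and $\ghelp=0.748\ldots$. Between these values iterating can matter, but only in favour of the adversary. Part (a) includes the range $\delta\le1/6$ that was left open in~\cite{PR}.

Below the thresholds we measure the effect of iterating by the number of experts that the adversary must corrupt in addition to make up for it. For an integer $0\le k\le an$, a \emph{$k$-placement} is a pair of disjoint sets with $|\E_1|=an-k$ and $|\E_0|=bn+k$. Let $\sit(G,k)$ and $\sni(G,k)$ be the largest success probability of a $k$-placement in the iterative and in the non-iterative model. Both are non-decreasing in $k$: for fixed coins, changing the label of an expert to 0 can only change other labels to 0.

\begin{theorem}\label{thm:price}
Let $0<\mu,\delta<1/2$ and $0<\varepsilon<1$ be fixed, and let $d\to\infty$ with $d=o(n)$. Put
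\[
\kharm=(1-2a)\,\frac{n\ln 2}{d},\qquad \khelp=(1-\mu)\,\frac{n\ln d}{d}.
\]
\begin{enumerate}
\item[(a)] If $k\ge(1+\varepsilon)\kharm$, then $\sit(G,k)\ge\sni(G,0)-o(1)$ for all graphs of minimum degree at least $d$. If $k\le(1-\varepsilon)\kharm$, then there are such graphs with $\sni(G,0)\to1$ and $\sit(G,k)\to0$.
\item[(b)] If $k\ge(1+\varepsilon)\khelp$, then $\sni(G,k)\ge\sit(G,0)-o(1)$ for all graphs of minimum degree at least $d$. If $k\le(1-\varepsilon)\khelp$, then there are such graphs with $\sit(G,0)\to1$ and $\sni(G,k)\to0$.
\end{enumerate}
\end{theorem}

So iterating can help the adversary by a factor of order $\ln d$ more than it can harm him. Moreover, Conjecture~\ref{conj} is almost true whenever the minimum degree tends to infinity: robustness in either model for some fixed $\delta'<\delta$ implies robustness in the other model for $\delta$. For linear minimum degree the harm is a bounded number of experts.

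\begin{theorem}\label{thm:steps}
Let $0<\mu,\delta<1/2$, $0<\gamma<\gharm$ and an integer $k\ge0$ be fixed, and put $q=\gamma/(1-2a)$. If $(1-q)^k<1/2$, then $\sni(G,0)\to1$ implies $\sit(G,k)\to1$ for all graphs of minimum degree at least $\gamma n$. If $(1-q)^k>1/2$, then there are such graphs with $\sni(G,0)\to1$ and $\sit(G,k)\to0$.
\end{theorem}

We make no claim in the cases of equality in Theorems~\ref{thm:threshold} and~\ref{thm:steps}.

The main work lies in the examples. From~\cite{PR} we take the following layout. A dense core $I\cup O\cup J\cup P$ invites the adversary to choose $\E_1=I$ and $\E_0=O$, which wins $P$ and loses $J$. A small set $D$ without neighbours in $I\cup O$ then decides the outcome. Once the vertices of $D$ have degree $d$, however, the adversary can capture most of $D$ by moving only $O(n/d)$ experts. For linear $d$ this is a bounded number, and a core governed by edge densities does not react to so small a change.

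We therefore add a set $Q$ of \emph{sensors}, much larger than $D$. Each sensor has exactly one more neighbour in $O$ than in $I$, so that the adversary wins it by a single vote. Sensors are joined most densely to $O$ and least densely to $I$. As a result, a large deviation from $(I,O)$ loses most of the sensors, and a small one loses more sensors than the moved experts gain in $D$.

The rest of the paper contains the proofs. We begin with the bounds that hold for all graphs. Then we construct and analyse the core and the sensors, and finally we attach $D$ in two different ways.

\section{Proof}

Let $N(v)$ be the neighbourhood of $v$. Given a placement, we write as in~\cite{PR}
\[
\Delta(v)=|N(v)\cap\E_1|-|N(v)\cap\E_0|.
\]
Every vertex owns one fair coin with values in $\{0,1\}$, which it uses if it has to decide at random. This couples all placements and both models. Throughout, $n$ is large and all error terms are uniform in the placement. We need the following Chernoff bound.

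\begin{theorem}[{\cite[Thms.~2.1 and 2.8]{JLR}}]\label{chernoff}
If $X$ is a sum of independent indicator variables and $t>0$, then
\[
\Pr\big(|X-\Ex X|\ge t\big)\le2\exp\Big(-\frac{t^2}{2\Ex X+t}\Big).
\]
\end{theorem}

\paragraph{Bounds for All Graphs}
Above $\rho$ neither adversary can succeed.

\begin{lemma}\label{lem:rho}
If $G$ has minimum degree larger than $\rho n$, then $\sit(G,0)=\sni(G,0)=0$.
\end{lemma}
\begin{proof}
A non-expert with $\Delta(v)\le0$ has at least $(a-b)n$ non-neighbours in $\E_1$. Each of the $an$ vertices of $\E_1$ has fewer than $(1-\rho)n$ non-neighbours. By~\eqref{eq:rho} there are thus fewer than $(1/2-b)n$ such non-experts. All other vertices outside $\E_0$ have the label 1 after the first round.
\end{proof}

For the next two lemmas consider a $0$-placement, and split the non-experts into four sets. Let $A_1$ and $A_0$ consist of those with $\Delta(v)>0$ and $\Delta(v)<0$, respectively. Let $U$ consist of those without expert neighbours, and $T$ of the remaining ones. In both models, the set of vertices outside $U$ that get the label 0 is
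\[
Z=\E_0\cup A_0\cup\{v\in T: \text{the coin of $v$ shows }0\}.
\]
For a set $X\subseteq V\setminus\E$ of size $k\le an$, we \emph{reinforce by $X$} by adding $X$ to $\E_0$ and removing $k$ arbitrary vertices from $\E_1$. The result is a $k$-placement. The sets $A_1,A_0,U,T,Z$ will always refer to the original placement. Reinforcing increases no value $\Delta(v)$, and each vertex of $T$ keeps a neighbour in $\E_0$. Therefore:
\begin{equation}\label{eq:reinforce}
\begin{gathered}
\text{after the first round of the reinforced placement, all vertices of $Z$ have label 0,}\\
\text{and so do all vertices of $U$ that lie in $X$ or have a neighbour in $X$.}
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:helpupper}
If $G$ has minimum degree at least $d\ge1$ and $(1-\mu)n(1+\ln d)/d\le k\le an$, then $\sni(G,k)\ge\sit(G,0)$.
\end{lemma}
\begin{proof}
Take an optimal $0$-placement for the iterative model. Put each non-expert into $X$ independently with probability $\ln d/d$, and then add the vertices of $U$ that have no neighbour in $X$. All neighbours of a vertex in $U$ are non-experts, so $\Ex|X|\le(1-\mu)n(\ln d+1)/d$. Fix an outcome with $|X|\le k$, enlarge it to size $k$ and reinforce by it. By~\eqref{eq:reinforce} all of $Z\cup U$ gets the label 0.
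\end{proof}

In the other direction it suffices to win a little more than half of $U$. Furthermore, a vertex of $U$ needs attention only if about half of its neighbours or more would get the label 1. These two observations produce the factors $\ln2$ and $1-2a$.

\begin{lemma}\label{lem:harmupper}
Fix $0<\varepsilon<1/2$. Let $G$ have minimum degree at least $d$, where $d\to\infty$, and put $q=d/((1-2a)n)$.
\begin{enumerate}
\item[(a)] If $q\ge1+\varepsilon$, then $\sit(G,0)\ge\sni(G,0)-o(1)$.
\item[(b)] Let $q\le1$, $k\le an$ and $(1-(1-\varepsilon)q)^k\le1/2-\varepsilon$. Then $\sit(G,k)\ge2\sni(G,0)-1-o(1)$. If moreover $k\to\infty$, then $\sit(G,k)\ge\sni(G,0)-o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take an optimal $0$-placement for the non-iterative model. It succeeds if and only if $|Z|+Y\ge n/2$, where $Y$ counts the coins in $U$ that show 0. Define a weight $h$ on the non-experts by $h=2$ on $A_1$, $h=1$ on $T\cup U$ and $h=0$ on $A_0$. The expected number of labels 1 is $an+h(V\setminus\E)/2$. If this exceeds $n/2+n^{2/3}$, then $\sni(G,0)=o(1)$ by Theorem~\ref{chernoff} and there is nothing to prove. So assume that
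\begin{equation}\label{eq:weight}
h(V\setminus\E)\le(1-2a+o(1))n.
\end{equation}
Call $v\in U$ \emph{light} if $|N(v)\cap A_0|-|N(v)\cap A_1|\ge|N(v)|^{2/3}$, and \emph{heavy} otherwise.

Reinforce by any set $X$ and run the iterative model. Consider a light vertex $v$ that is not covered by~\eqref{eq:reinforce}. It is unlabelled after the first round, and all its neighbours lie in $A_1\cup A_0\cup T\cup U$. At this time its neighbours in $Z$ have the label 0, and none of its neighbours in $U$ has the label 1. Hence $v$ gets the label 0 in the second round, unless among the coins of $N(v)\cap T$ the ones exceed the zeros by at least $|N(v)|^{2/3}$. Theorem~\ref{chernoff} gives for every light $v$
\begin{equation}\label{eq:light}
\Pr(v\text{ does not get the label }0)\le2\exp(-d^{1/3}/8).
\end{equation}
For a heavy vertex $v$, on the other hand, \eqref{eq:weight} yields
\begin{equation}\label{eq:heavy}
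h(N(v))=|N(v)|+|N(v)\cap A_1|-|N(v)\cap A_0|\ge d-d^{2/3}\ge(1-o(1))\,q\,h(V\setminus\E).
\end{equation}

In case (a), \eqref{eq:heavy} is impossible, so all vertices of $U$ are light. As $d$ is linear in $n$, \eqref{eq:light} with $X=\emptyset$ shows that whp all of $U$ gets the label 0. This proves (a).

In case (b), if there are heavy vertices, draw $k$ non-experts independently with probabilities proportional to $h$. By~\eqref{eq:heavy} a heavy vertex is adjacent to none of them with probability at most $1/2-\varepsilon$. Thus there is a set $X$ of $k$ non-experts such that at most $(1/2-\varepsilon)|U|$ heavy vertices have no neighbour in $X$. Reinforce by $X$. By~\eqref{eq:light} and Markov's inequality, whp at most $\varepsilon|U|/2$ light vertices miss the label 0. So whp at least
\[
|Z|+(1+\varepsilon)|U|/2
\]
vertices get the label 0 in the iterative model. Since $Y$ is independent of $Z$ and $\Pr(Y\le|U|/2)\ge1/2$, we obtain
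\[
1-\sit(G,k)\le\Pr\big(|Z|+|U|/2<n/2\big)+o(1)\le2\big(1-\sni(G,0)\big)+o(1).
\]
Finally let $k\to\infty$. If $|U|>k$, then whp $Y\le(1+\varepsilon)|U|/2$, and the last claim follows. If $|U|\le k$, we reinforce by a superset of $U$ instead and apply~\eqref{eq:reinforce}.
\end{proof}

\paragraph{The Core and the Sensors}
Fix $0<\varepsilon<1/2$, and let $q=q(n)$ and $k=k(n)$ satisfy
\[
q\le1-\varepsilon,\qquad qn\to\infty,\qquad k=o(n).
\]
We choose constants in the following order. First, $\eta>0$ is sufficiently small in terms of $\mu,\delta,\varepsilon$, and $\sigma=\eta/10$. Next, $C$ is sufficiently large in terms of $\eta$. Last,
\begin{equation}\label{eq:tau}
c_0=\tfrac12e^{-5C/\varepsilon},\qquad \tau=c_0\sigma/2\le\sigma/10 .
\end{equation}
The vertex set is the disjoint union of $I,O,J,P,Q,D$, where
\begin{equation}\label{eq:sizes}
|I|=an,\quad|O|=bn,\quad|Q|=\sigma n,\quad|D|=\tau n,\quad(1/2-\tau)n\le|O\cup P\cup Q|\le n/2 .
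\end{equation}
The sizes of $Q$ and $D$ may be rounded arbitrarily, and the exact size of $P$ is fixed later. It follows that
\begin{equation}\label{eq:JP}
1/2-a-\tau\le|J|/n\le1/2-a,\qquad 1/2-b-2\sigma\le|P|/n\le1/2-b-\sigma .
\end{equation}
In particular $|P|>|I|$, because $a+b<1/2$, and $|P|>|J\cup Q\cup D|$, because $a>b$. We call $K=I\cup O\cup J\cup P$ the \emph{core} and put $R=V\setminus(I\cup O)$. A random graph $H$ is defined by the following independent choices.
\begin{itemize}
\item Each pair between $I$ and $P$ is an edge with probability $p=b/a-\eta$. All other pairs inside $K$ are edges.
\item Let $r=\lceil(1+\eta)qbn\rceil$. Each $v\in Q$ is joined to a uniformly random $r$-subset of $I$ and to a uniformly random $(r+1)$-subset of $O$.
\item Each pair inside $R$ with at least one end in $Q$ is an edge with probability $q$.
\item The other edges at $D$ are specified in Lemmas~\ref{lem:harm} and~\ref{lem:help}. In both cases, the number of neighbours of a vertex $v\in D$ in each of $J,P,Q,D$ is binomial with mean at most $qn$.
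\end{itemize}
Since $\eta$ is small and $qn\to\infty$, the densities $p_I=r/(an)$ and $p_O=(r+1)/(bn)$ satisfy
\begin{equation}\label{eq:dens}
p_I\le(1-\eta)q,\qquad(1+\eta)q\le p_O\le(1+2\eta)q\le1 .
\end{equation}
Call $v\in Q\cup D$ \emph{typical} if its number of neighbours in each of $J,P,Q,D$ is within $(qn)^{2/3}$ of its expectation, and \emph{atypical} otherwise. The graph $G$ arises from $H$ by joining every atypical vertex to all of $K$. This changes neither the edges inside $K$ nor the neighbourhood of a typical vertex.

We compare every $k$-placement with the \emph{reference placement} $(\E_1,\E_0)=(I,O)$. Let
\[
w=(\mathbf 1_{\E_1}-\mathbf 1_{\E_0})-(\mathbf 1_I-\mathbf 1_O),
\]
and call a vertex $z$ \emph{changed} if $w(z)\ne0$. Note that $|w|\le2$, that $w\le0$ on $I$ and $w\ge0$ on $O$, and that the changed vertices of $R$ are the experts in $R$. Writing $w(S)=\sum_{z\in S}w(z)$, put
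\[
x=-w(I),\qquad y=w(O),\qquad M=x+y,\qquad m_1=|\E_1\cap R|,\qquad m_0=|\E_0\cap R| .
\]
We have $w(V)=-2k$, as well as $x\ge|I\setminus\E_1|=k+|\E_1\setminus I|$ and $y\ge|O\setminus\E_0|=|\E_0\setminus O|-k$. Hence
\begin{equation}\label{eq:book}
m_1-m_0=x-y-2k,\qquad m_1\le x-k,\qquad m_0\le y+k,\qquad \sum_{z\in V}|w(z)|\le2M .
\end{equation}
A $k$-placement is \emph{far} if $M\ge C(k+1/q)$, and \emph{near} otherwise. A near placement has at most $m=2C(k+1/q)=o(n)$ changed vertices, each of which has two possible states. So the number of near placements is at most
\begin{equation}\label{eq:count}
(2en/m)^m\le\exp\big(2C(k+1/q)\ln(qn)\big).
\end{equation}

\begin{lemma}\label{lem:core}
Whp $G$ has the following properties.
\begin{enumerate}
\item[(a)] Fewer than $1/q$ vertices are atypical. These vertices and all vertices of $K$ have degree at least $(1-\varepsilon)\rho n$.
\item[(b)] Under the reference placement, $\Delta(v)<0$ for all $v\in P$ and all typical $v\in Q$.
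\item[(c)] Under every near $k$-placement, $\Delta(v)>0$ for all non-experts $v\in I\cup J$.
\item[(d)] Under every far $k$-placement, at least $(1+\sigma)n/2$ vertices have the label 1 after the first round, whatever the coins show.
\end{enumerate}
\end{lemma}
\begin{proof}
By Theorem~\ref{chernoff} the expected number of atypical vertices is at most $8n\exp(-(qn)^{1/3}/3)=o(1/q)$, so Markov's inequality gives the first claim. Also by Theorem~\ref{chernoff}, whp all degrees in the random graph between $I$ and $P$ are within $o(n)$ of their expectations. Then each vertex of $K$, and trivially each atypical vertex, has at most
\[
2\sigma n+(1-p)|P|+o(n)\le2\sigma n+\Big(\frac{a-b}a+\eta\Big)\Big(\frac12-b\Big)n+o(n)\le(1-\rho+\eta)n
\]
non-neighbours. This proves (a). Under the reference placement, $\Delta(v)=-\eta an+o(n)$ for $v\in P$ and $\Delta(v)=-1$ for typical $v\in Q$, which is (b).

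For any $k$-placement and any non-expert $v\in K$ we have
\begin{equation}\label{eq:coredelta}
\Delta(v)\ge|\E_1|-|\E_0|-|\E_1\setminus N(v)|\ge(a-b-3\sigma)n-|(\E_1\cap K)\setminus N(v)| .
\end{equation}
The last term vanishes for $v\in O\cup J$, so these vertices always have $\Delta(v)>0$. For $v\in I$ it is at most $|\E_1\cap P|\le M$, and (c) follows.

For (d) we first treat $I$ and $P$, by an argument like that of~\cite[Lem.~2.1]{PR}. Given $S\subseteq I$, the vertices of $P$ have more than $(1-p)|S|+\sigma n$ non-neighbours in $S$ independently, each with probability at most $2e^{-\sigma^2n/3}$. For $j=\lceil3/\sigma^2\rceil$ we have $2^nn^j(2e^{-\sigma^2n/3})^j=o(1)$. So whp there are fewer than $j$ such vertices for every $S$, and the same holds with $I$ and $P$ interchanged. One of $\E_1\cap I$ and $\E_1\cap P$ has size at most $an/2$, and
\[
(1-p)a/2+\sigma\le(a-b)/2+\eta<a-b-3\sigma .
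\]
By~\eqref{eq:coredelta}, in one of the sets $P$ and $I$ all but $j$ non-experts have $\Delta(v)>0$. As $|I|<|P|$, at most $|P|+j$ non-experts in $K$ have $\Delta(v)\le0$.

Now fix a far placement and a non-expert $v\in Q$. In $H$ we have $\Delta(v)=W-1$ with $W=w(N(v))$. By~\eqref{eq:dens} and~\eqref{eq:book},
\[
\Ex W=-p_Ix+p_Oy+q(m_1-m_0)=(q-p_I)x+(p_O-q)y-2qk\ge\eta qM-2qk\ge\eta qM/2 .
\]
The events $z\in N(v)$ are negatively correlated within $I$ and within $O$, where $w$ has constant sign, and are otherwise independent. Hence $\operatorname{Var}W\le2q\sum_zw(z)^2\le8qM$. Since $qM\ge C\ge4/\eta$, Chebyshev's inequality gives
\[
\Pr(\Delta(v)\le0)\le\frac{8qM}{(\eta qM/4)^2}\le\frac{128}{\eta^2C}.
\]
These events are independent for distinct non-experts $v\in Q$, as each depends only on the edges from $v$ to the experts. For large $C$, the probability that at least $\sigma n/4$ of them occur is at most $2^{\sigma n}(128/(\eta^2C))^{\sigma n/4}\le4^{-n}$. There are at most $3^n$ placements, so whp this happens for no far placement.

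Altogether, under a far placement in $G$ the number of vertices that lie in $\E_0$ or are non-experts with $\Delta(v)\le0$ is at most
\[
(bn+k)+(|P|+j)+(\sigma n/4+1/q)+|D|\le(1/2-\sigma+\sigma/4+\tau+o(1))n\le(1-\sigma)n/2 .\qedhere
\]
\end{proof}

\paragraph{Graphs in Which Iterating Harms}
Only the near placements are left. We attach $D$ so that its vertices have slightly more than half of their neighbours in $J$.

\begin{lemma}\label{lem:harm}
Fix $0<\varepsilon<1/2$. Let $q\le1-\varepsilon$ with $qn\to\infty$, and let $(1-q)^k\ge1/2+\varepsilon$. Then there are graphs $G$ of minimum degree at least $(1-\varepsilon)\min\{(1-2a)q,\rho\}\,n$ with $\sni(G,0)\to1$ and $\sit(G,k)\to0$.
\end{lemma}
\begin{proof}
The assumption implies $k\le1/q=o(n)$. We complete the construction by setting, up to rounding,
\[
|O\cup P\cup Q|=\big(1-(1-\varepsilon)\tau\big)n/2,\qquad\text{so that}\qquad|I\cup J|=\big(1-(1+\varepsilon)\tau\big)n/2 .
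\]
Pairs between $D$ and $J$ are edges with probability $q$. Pairs between $D$ and $P$ are edges with probability $q(|J|-2\sigma n)/|P|\le q$. There are no edges inside $D$ or between $D$ and $I\cup O$.

Up to errors $o(qn)$, a typical $v\in D$ has $q|J|$ neighbours in $J$ and $q(|J|-\sigma n)$ other neighbours. So most of its neighbours lie in $J$, and by~\eqref{eq:JP} its degree is at least $(1-2a-2\sigma)qn$. A typical $v\in Q$ has degree at least $(1-\mu-o(1))qn\ge(1-2a)qn$. Together with Lemma~\ref{lem:core}(a) this gives the minimum degree.

Fix a near $k$-placement, so that $M\le2C/q$, and consider the graph $H$. Call a non-expert $v\in D$ \emph{clean} if it has no neighbour in $\E_0$. By~\eqref{eq:book},
\begin{equation}\label{eq:clean}
\Pr(v\text{ is clean})\ge(1-q)^{m_0}\ge(1-q)^{k+y}\ge1/2+\varepsilon-qy .
\end{equation}
Call a non-expert $v\in Q$ \emph{triggered} if it has a changed neighbour in $O$, but none in $I$ and none in $R$. These three conditions are independent. Each of $I$ and $R$ contains at most $M$ changed vertices, and $r/(an-M)\le q$ by~\eqref{eq:dens}. So the last two conditions hold with probability at least $(1-q)^{2M}\ge e^{-2qM/\varepsilon}\ge e^{-4C/\varepsilon}$. The set $O$ contains at least $y/2$ changed vertices. So the first condition holds with probability at least $1-e^{-qy/2}\ge e^{-C}qy/2$. Hence
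\begin{equation}\label{eq:triggered}
\Pr(v\text{ is triggered})\ge c_0\,qy .
\end{equation}
Let $F$ be the number of clean vertices plus half the number of triggered vertices. There are $o(n)$ experts in $Q\cup D$, and $qy\le2C$. By the choice of $\tau$ in~\eqref{eq:tau}, the loss in~\eqref{eq:clean} is made up by~\eqref{eq:triggered}:
\[
\Ex F\ge(1/2+\varepsilon-qy)\tau n+c_0\,qy\,\sigma n/2-o(n)=(1/2+\varepsilon)\tau n-o(n).
\]
Whether a non-expert is clean or triggered depends only on its edges to $I\cup O\cup\E$. Both counts are therefore sums of independent indicators, and Theorem~\ref{chernoff} shows that
\begin{equation}\label{eq:F}
F\ge(1/2+3\varepsilon/4)\tau n
\end{equation}
with probability $1-e^{-\Omega(n)}$. By~\eqref{eq:count} there are only $e^{o(n)}$ near placements. We may thus fix an outcome of the construction that satisfies Lemma~\ref{lem:core} and, for all near placements, \eqref{eq:F}. From now on only the coins are random.

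In the non-iterative model the adversary uses the reference placement. By Lemma~\ref{lem:core} he wins all but $o(n)$ vertices of $O\cup P\cup Q$, and the typical vertices of $D$ toss coins. So whp at least $(1/2+\varepsilon\tau/2-o(1))n$ vertices get the label 0.

In the iterative model far placements fail by Lemma~\ref{lem:core}(d). Consider a near one. By Lemma~\ref{lem:core}(c), all but $o(n)$ vertices of $I\cup J$ have the label 1 after the first round. A typical clean vertex with an expert neighbour also gets the label 1 in the first round. If it has no expert neighbour, then all its neighbours in $J$ get the label 1 in the first round, and it follows them in the second. A typical triggered vertex has $\Delta(v)\ge0$ and has neighbours in $\E_1$, so it gets the label 1 whenever its coin shows 1. By~\eqref{eq:F} and Theorem~\ref{chernoff}, whp the number of labels 1 is at least
\[
|I\cup J|+F-o(n)\ge(1/2+\varepsilon\tau/4-o(1))n>n/2 .\qedhere
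\]
\end{proof}

\paragraph{Graphs in Which Iterating Helps}
This time the adversary will need almost all of $D$. He has about $\ln(qn)/q$ additional experts, so the fraction of vertices that escape him is only a negative power of $qn$, and we must control the exponent. For this purpose we turn half of $D$ into further sensors, with several different densities towards $I$ and $O$.

\begin{lemma}\label{lem:help}
Fix $0<\varepsilon<1/2$, and assume one of the following:
\begin{enumerate}
\item[(i)] $q=1-\varepsilon$ and $k=0$;
\item[(ii)] $q=o(1)$, $qn\to\infty$ and $k=\lfloor(1-\varepsilon)\ln(qn)/q\rfloor$.
\end{enumerate}
Then there are graphs $G$ of minimum degree at least $(1-\varepsilon)\min\{(1-\mu)q,\rho\}\,n$ with $\sit(G,0)\to1$ and $\sni(G,k)\to0$.
\end{lemma}
\begin{proof}
Put $L=\ln(qn)$, and note that $L\to\infty$ and $k=o(n)$. We complete the construction by setting
\[
|O\cup P\cup Q\cup D|=\lceil n/2+1/q\rceil,
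\]
which agrees with~\eqref{eq:sizes}. Every pair inside $R$ with an end in $D$ is an edge with probability $q$. In case (i) let $D_0=D$ and $D_1=\emptyset$. In case (ii) split $D$ into halves $D_0$ and $D_1$. Vertices of $D_0$ have no neighbours in $I\cup O$. Let $\Lambda$ be the finite set of integer powers of $a/b$ in the interval $[\varepsilon/2,\,2Ca/b]$. Each $v\in D_1$ independently picks $\lambda\in\Lambda$ uniformly at random. It is then joined to a uniformly random $r_\lambda$-subset of $I$ and a uniformly random $(r_\lambda+1)$-subset of $O$, where $r_\lambda=\lceil\lambda qbn\rceil$.

Suppose that $G$ satisfies Lemma~\ref{lem:core}. Typical vertices have degree at least $(1-\mu-o(1))qn$, so the minimum degree is as claimed. Under the reference placement, $O\cup P$ and the typical vertices of $Q\cup D_1$ have the label 0 after the first round. The typical vertices of $D_0$ follow in the second round, because most of their neighbours lie in $P$. Fewer than $1/q$ vertices are atypical, so $\sit(G,0)=1$.

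For the non-iterative model we claim that for every near $k$-placement one of the sets $D_0,D_1$ is non-empty and has the property that, in $H$,
\begin{equation}\label{eq:claim}
\Pr(\Delta(v)\ge0)\ge(qn)^{-1+\varepsilon/2}\qquad\text{for each of its non-experts $v$.}
\end{equation}
We first deduce the lemma. The events in~\eqref{eq:claim} are independent, and there are $\Omega(n)$ of them. By Theorem~\ref{chernoff}, $\Omega((qn)^{\varepsilon/2}/q)$ of them occur, except with probability $\exp(-\Omega((qn)^{\varepsilon/2}/q))$. By~\eqref{eq:count} there are $\exp(O(L^2/q))$ near placements, and $L^2=o((qn)^{\varepsilon/2})$. So we may fix an outcome that satisfies Lemma~\ref{lem:core} and in which every near placement leaves $\Omega((qn)^{\varepsilon/2}/q)$ typical non-experts $v\in D$ with $\Delta(v)\ge0$. In the non-iterative model whp at least a third of these vertices get the label 1. By Lemma~\ref{lem:core}(c), so do at least $|I\cup J|-2M\ge n/2-O(L/q)$ vertices of $I\cup J$. The total exceeds $n/2$. Far placements fail by Lemma~\ref{lem:core}(d), and hence $\sni(G,k)\to0$.

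It remains to prove~\eqref{eq:claim}. In case (i) the number $m_0$ is bounded, so a vertex of $D_0$ has no neighbour in $\E_0$ with probability $\Omega(1)$. Assume (ii). Then $qk=(1-\varepsilon+o(1))L$ and $M\le2Ck$. Let
\[
\ell=m_0-m_1-k .
\]
Suppose first that $\ell\le\varepsilon k/2$, and let $v\in D_0$ be a non-expert. Set aside $\max\{m_0-m_1,0\}\le(1+\varepsilon/2)k$ vertices of $\E_0\cap R$, so that at most $m_1$ remain. By symmetry, with probability at least $1/2$ the vertex $v$ has no more neighbours among the remaining ones than in $\E_1\cap R$. Requiring also that it has no neighbour among those set aside, we get
\[
\Pr(\Delta(v)\ge0)\ge\tfrac12(1-q)^{(1+\varepsilon/2)k}=(qn)^{-(1+\varepsilon/2)(1-\varepsilon)+o(1)}\ge(qn)^{-1+\varepsilon/2}.
\]

Suppose now that $\ell>\varepsilon k/2$. Since $\ell\le M\le2Ck$, there is $\lambda\in\Lambda$ with
\begin{equation}\label{eq:lambda}
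\ell/k\le\lambda\le(a/b)\,\ell/k .
\end{equation}
Let $v\in D_1$ be a non-expert, and condition on the event, of constant probability, that it picks this $\lambda$. We first replace $N(v)$ by a set with independent elements. Let $B$ contain each $z\neq v$ independently with probability
\[
\pi_z=\begin{cases}(1+(qn)^{-1/3})\,\lambda qb/a,&z\in I,\\ (1-(qn)^{-1/3})\,\lambda q,&z\in O,\\ q,&z\in R,\end{cases}
\]
and put $W=w(B)$. By Theorem~\ref{chernoff} we have $|B\cap I|\ge r_\lambda$ and $|B\cap O|\le r_\lambda+1$, except with probability $\exp(-\Omega((qn)^{1/3}))$. We can couple the two sets so that on this event $N(v)\cap I\subseteq B$, $B\cap O\subseteq N(v)$ and $N(v)\cap R=B\cap R$. The signs of $w$ then give $\Delta(v)=w(N(v))-1\ge W-1$. As the exceptional probability is $o(1/(qn))$, it suffices to show that
\begin{equation}\label{eq:goal}
\Pr(W\ge1)\ge e^{-qk-o(L)}=(qn)^{-1+\varepsilon-o(1)}.
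\end{equation}

We begin with the generating function of $W$. Let $t_0>1$ be a constant and $1\le t\le t_0$. We have $\pi_z=O(q)=o(1)$ and $\sum_z\pi_z|w(z)|=O(L)$. Moreover $t^j-1\ge j(t-1)$ and $1-t^{-j}\le j(1-1/t)$ for $j\in\{0,1,2\}$. Therefore
\[
-\ln\Ex\,t^W=\sum_z\pi_z\big(1-t^{w(z)}\big)+o(L)\le q\Big(1-\frac1t\Big)\Big(m_0-tm_1+\lambda\Big(\frac ba\,x-ty\Big)\Big)+o(L).
\]
By~\eqref{eq:book} we have $y-\ell=x-k\ge0$, and so $(b/a)x-ty\le(b/a)k-t\ell$. Also $m_0-tm_1\le k+\ell$. With~\eqref{eq:lambda} this gives
\[
m_0-tm_1+\lambda\Big(\frac ba\,x-ty\Big)\le k+2\ell-\frac{t\ell^2}{k}\le k\Big(1+\frac1t\Big),
\]
where the last step is equivalent to $(k-t\ell)^2\ge0$. Since $(1-1/t)(1+1/t)\le1$, we conclude that
\begin{equation}\label{eq:mgf}
\Ex\,t^W\ge e^{-qk-o(L)}\qquad\text{uniformly for }1\le t\le t_0 .
\end{equation}

Finally we apply Cram\'er's change of measure. Let $\Pr_t$ have density $t^W/\Ex\,t^W$. Under $\Pr_t$ the events $z\in B$ are still independent, with probabilities
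\[
\frac{\pi_zt^{w(z)}}{1-\pi_z+\pi_zt^{w(z)}}=(1+o(1))\,\pi_zt^{w(z)} .
\]
In particular, $W$ has variance $O(L)$ under $\Pr_t$. The vertices with $w(z)<0$ contribute at least $-C'L$ to its mean, where the constant $C'$ does not depend on $t_0$. The vertices of $O$ contribute at least $(1-o(1))\,t\lambda qy$, and $\lambda qy\ge\lambda q\ell\ge\varepsilon^2qk/4$. So we can fix $t_0$ such that the mean of $W$ under $\Pr_{t_0}$ is at least $L$.

If $\Ex W\ge L^{2/3}$, then~\eqref{eq:goal} follows from Chebyshev's inequality. Otherwise, by continuity, there is $t\in[1,t_0]$ for which $W$ has mean $L^{2/3}$ under $\Pr_t$. Chebyshev's inequality and~\eqref{eq:mgf} then give
\[
\Pr(W\ge1)\ge\Ex\,t^W\cdot t^{-2L^{2/3}}\cdot{\Pr}_t\big(1\le W\le2L^{2/3}\big)\ge e^{-qk-o(L)} .
\]
This proves~\eqref{eq:goal} and the lemma.
\end{proof}

The three theorems now follow by choosing the parameters. Below, the lemmas are applied with a sufficiently small constant $\varepsilon_0>0$ in the role of $\varepsilon$.

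\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
If $\gamma>\rho$, then the graphs are robust in both models by Lemma~\ref{lem:rho}. If $\gamma>1-2a$, then Conjecture~\ref{conj} holds by Lemma~\ref{lem:harmupper}(a). If $\gamma>1-\mu$, then every vertex has an expert neighbour and the two models coincide. This proves the positive statements. The examples are given by Lemmas~\ref{lem:harm} and~\ref{lem:help}(i) with $k=0$ and $q=1-\varepsilon_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Let $k\ge(1+\varepsilon)\kharm$ and $q=d/((1-2a)n)$. Then $k\to\infty$ and
\[
(1-(1-\varepsilon_0)q)^k\le2^{-(1-\varepsilon_0)(1+\varepsilon)}\le1/2-\varepsilon_0,
\]
so Lemma~\ref{lem:harmupper}(b) applies. For $k\le(1-\varepsilon)\kharm$ take $q=d/((1-\varepsilon_0)(1-2a)n)=o(1)$. Then
\[
(1-q)^k\ge2^{-(1-\varepsilon)/(1-\varepsilon_0)-o(1)}\ge1/2+\varepsilon_0,
\]
and Lemma~\ref{lem:harm} provides graphs of minimum degree at least $d$. This proves (a).

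The first statement of (b) follows from Lemma~\ref{lem:helpupper}. For the second, apply Lemma~\ref{lem:help}(ii) with $q=d/((1-\varepsilon_0)(1-\mu)n)$. The minimum degree is at least $d$, and
\[
\lfloor(1-\varepsilon_0)\ln(qn)/q\rfloor\ge(1-\varepsilon_0)^2\khelp-1\ge(1-\varepsilon)\khelp .
\]
The claim follows because $\sni(G,k)$ is non-decreasing in $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:steps}]
We have $q<1$ and $\gamma<\rho$. If $(1-q)^k<1/2$, apply Lemma~\ref{lem:harmupper}(b). If $(1-q)^k>1/2$, apply Lemma~\ref{lem:harm} with $q/(1-\varepsilon_0)$ in place of $q$.
\end{proof}

\end{document}
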